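# Elastic Bounces Preserve the Second-Order Bias of Symmetric Minibatch Splitting Langevin Dynamics in Every Convex Body

Claude

*Autonomous unpublished manuscript*

## Abstract

A kinetic Langevin sampler can be confined to a domain by letting it bounce elastically off the boundary. A single bounce creates an energy error of first order in the stepsize $h$. Existing proofs that the bias is still of second order assume smoothness of the boundary and of the solution of a boundary value problem. We prove second-order accuracy without these assumptions, using one minibatch gradient per step. For symmetric minibatch splitting with bounces in an arbitrary convex body, the bias is $O(h^2)$ up to logarithmic factors. This holds in Wasserstein-1 distance at each iterate, and in total variation at a random time within a sweep. The constants and the burn-in time are polynomial in the dimension. They do not depend on the number of facets, the angles between them, or the curvature of the boundary. The potential need not be convex, and the same order holds in non-convex piecewise smooth domains. As a special case we obtain a guarantee for SMS-UBU with bounces on a hypercube, as used for localized Bayesian neural network posteriors.

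## 1 Introduction

Many posterior distributions live on a proper subset of parameter space, because of positivity, ordering or norm constraints, or because the sampler is deliberately kept near a trained model. For a sampler with momentum, the simplest treatment of a constraint is to reflect the velocity at the boundary (Neal, 2011; Pakman and Paninski, 2014; Chalkis et al., 2023). A reflection needs no gradient evaluation, which matters when the dataset is large.

Paulin, Whalley, Chada and Leimkuhler (2025) introduced SMS-UBU, which combines the UBU integrator with forward and backward sweeps through the minibatches. They proved that its bias is of second order for strongly convex potentials on $\mathbb R^d$. Their neural network experiments, however, run it with elastic bounces in a hypercube. They suggested that the bounces leave the order unchanged, but their theorem does not cover this case.

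Their proof does not extend to it either. That proof uses pathwise accuracy and contraction of a synchronous coupling. A bounce in the middle of a sweep reflects the part of the impulse already delivered and leaves the rest unreflected, so it produces an error of order $h$. Moreover, billiards in convex bodies can be chaotic, and at a corner the flow can be discontinuous.

The closest earlier work is by Leimkuhler, Sharma and Tretyakov (2024). They observed that first-order collision errors average out in the stochastic setting, and proved weak order two for several full-gradient splitting schemes. Their analysis assumes a smooth boundary and a sufficiently smooth solution of the associated Kolmogorov problem. Such smoothness is not automatic: with specular reflection, solutions have limited regularity at the grazing set even in smooth domains (Ros-Oton and Weidner, 2025).

For the confined dynamics in continuous time, sharp convergence rates are known (Eberle and Lörler, 2024; Du, Feng and Zhu, 2026). Non-asymptotic discretization bounds for general convex constraints have mostly concerned projection or penalization (Bubeck, Eldan and Lehec, 2018; Gürbüzbalaban, Hu and Zhu, 2024), and are of lower order.

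In this article we show that bounces preserve second order under assumptions on the domain and the potential alone. Our contributions are:

1. a second-order bias bound in every convex body and every piecewise smooth Lipschitz domain, which to our knowledge is new even with full gradients;
2. for convex bodies, constants and a burn-in time from a cold start that are polynomial in the dimension and independent of the regularity of the boundary;
3. a method for proving second-order bias that never differentiates the solution of a backward equation at the boundary.

The method has three steps. Time reversal writes the bias as the expectation of a path functional that is already of size $O(h)$. A first-order coupling with an exact dynamics then determines this expectation up to $O(h^2)$. Under the exact dynamics, stationarity and the symmetry of the sweep cancel the remaining first-order term.

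Section 2 describes the integrator, Section 3 states the results, and Section 4 applies them to localized posteriors. We conclude in Section 5. The proofs are in the supplement.

## 2 Methodology

### 2.1 Confined kinetic Langevin dynamics and its splitting

Let $\Omega\subset\mathbb R^d$ be a bounded connected open set with Lipschitz boundary and outward normal $n$. The target and its extension to phase space are
$$
\pi(dx)\propto e^{-f(x)}\mathbf 1_\Omega(x)\,dx,\qquad f=\sum_{i=0}^{N_D}f_i,\qquad \bar\pi=\pi\otimes\mathcal N(0,I_d).
$$
Here $f_0$ is the prior term and $N_D$ is the size of the dataset.

Fix a friction $\gamma>0$ and a thermostat step $\delta>0$. Put $\eta=e^{-\gamma\delta}$ and $\sigma=(1-\eta^2)^{1/2}$. The *free flow* $\mathcal U(t)$ evolves $(x,v)$ for time $t$ as follows.

- The position moves with velocity $v$.
- At the boundary, $v\mapsto v-2(v\cdot n)n$.
- At the points of a Poisson process of rate $1/\delta$, the velocity is refreshed: $v\mapsto\eta v+\sigma\xi$, with independent $\xi\sim\mathcal N(0,I_d)$.

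This flow can be simulated exactly by intersecting rays with $\partial\Omega$, and it never accesses the data. It replaces the U step of UBU (Sanz-Serna and Zygalakis, 2021), which corresponds to $\delta\to0$ and has no closed form in a general domain. On a hypercube the exact U step is available, and Section 4 covers it.

Adding the continuous force $\dot v=-\nabla f(x)$ to the free flow gives the *reference dynamics*. It preserves $\bar\pi$ and is used only in the proofs.

**Remark 1.** Both flows are defined for almost every initial condition. Trajectories that meet the boundary tangentially, meet it at a point without a normal, or bounce infinitely often in finite time form a null set. This is the classical argument based on the area formula and on Poincaré recurrence for the flux measure (Marchioro et al., 1976; Cornfeld, Fomin and Sinai, 1982). All initial laws below are absolutely continuous.

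### 2.2 Symmetric minibatch splitting with bounces

For a partition of the data into $N_m$ minibatches, the kick associated with a minibatch $\omega$ is
$$
\mathcal B_\omega(h):\quad v\mapsto v-h\Big(\nabla f_0(x)+N_m\sum_{i\in\omega}\nabla f_i(x)\Big).
$$
Control variates at a fixed point are included, since they add to the $f_i$ linear functions that sum to zero.

> **Algorithm 1: SMS-UBU with elastic bounces**
>
> Initialize $(X_0,V_0)$ and repeat:
> 1. Draw a partition $\omega_1,\dots,\omega_{N_m}$ of the data.
> 2. *Forward sweep.* For $k=1,\dots,N_m$, apply $\mathcal U(h/2)$, $\mathcal B_{\omega_k}(h)$, $\mathcal U(h/2)$.
> 3. *Backward sweep.* Do the same for $k=N_m,\dots,1$.

We write $Z_t=(X_t,V_t)$ for the state after the free flow has run for total time $t$. The $k$-th iterate is $X_{kh}$. Only the following property of the sweeps is used.

**Definition 1.** Divide time into consecutive *blocks* of length $H$. A *symmetric schedule* is a family of nonnegative measures $\kappa_i$, each consisting of finitely many atoms in the interior of every block. On each block, $\kappa_i$ has mass $H$ and barycentre at the midpoint. The associated scheme follows the free flow and receives the kicks $dV_t=-\sum_i\nabla f_i(X_t)\,\kappa_i(dt)$.

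Algorithm 1 has this form with $H=2N_mh$, and full-gradient UBU has it with $H=h$. Schedules may be random, provided they are independent of the initial state and the thermostat.

## 3 Theory

A single parameter $\Lambda\ge2$ bounds all the data of the problem. The letters $C,c$ denote positive absolute constants.

### 3.1 Assumptions

**Assumption 1.** Each $f_i$ belongs to $C^2(\mathbb R^d)$, and $\sum_i\|f_i\|\le\Lambda$, where
$$
\|f_i\|=\sup|\nabla f_i|+\sup\|\nabla^2f_i\|+\operatorname{Lip}(\nabla^2f_i).
$$

The scheme only evaluates $f_i$ on $\overline\Omega$, so global bounds can be arranged by a cutoff.

Let $\varrho(x)=\operatorname{dist}(x,\partial\Omega)$. Let $\beta_R(x)$ be the diameter of the set of normals at points of $\partial\Omega\cap B(x,R)$, with $\beta_R(x)=0$ if there are none.

**Assumption 2.** We have $\operatorname{diam}\Omega\le\Lambda$, and the following hold.

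(a) There is a $C^1$ field $\chi$ with $|\chi|,\|\nabla\chi\|\le\Lambda$ on $\overline\Omega$ and $\chi\cdot n\ge1$ on $\partial\Omega$.

(b) For all $\epsilon,R>0$,
$$
\pi(\varrho\le\epsilon)\le\Lambda\epsilon,\qquad \int_{\{\varrho\le\epsilon\}}\beta_R\,d\pi\le\Lambda\epsilon R .
$$

(c) There is a linear map $\mathcal R$ from mean-zero functions in $L^2(\pi)$ to $H^1$ vector fields with zero normal trace such that, with all norms and adjoints taken with respect to $\pi$,
$$
(\operatorname{div}-\nabla f\cdot)\mathcal Rm=-m,\qquad \|\mathcal Rm\|_{H^1}\le\Lambda\|m\|,\qquad \|\nabla\mathcal R^*J\|\le\Lambda\|J\|.
$$

Condition (b) asks the normal to be Lipschitz only on average, so it allows corners.

We call $\Omega$ *piecewise smooth* if, for some constant $C_\Omega$, we have $\beta_R(x)\le C_\Omega R$ whenever $\operatorname{dist}(x,E)>C_\Omega R$. Here $E$ is a possibly empty edge set covered by finitely many Lipschitz images of $[0,1]^{d-2}$. This class contains all $C^2$ domains and all Lipschitz polyhedra.

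**Proposition 2.** *Suppose Assumption 1 holds.*

*(i) Let $\Omega$ be convex, with $B(x_0,r_\Omega)\subset\Omega\subset B(x_0,R_\Omega)$. If $d$, $R_\Omega$, $1/r_\Omega$ and the Poincaré constant $C_P$ of $\pi$ are at most $\Lambda$, then Assumption 2 holds with $\Lambda^C$ in place of $\Lambda$.*

*(ii) If $\Omega$ is piecewise smooth, then Assumption 2 holds with some finite constant.*

In (i), $C_P$ is always finite. If $f$ is convex on $\Omega$, then $C_P\le CR_\Omega^2$ (Bobkov, 1999).

**Assumption 3.** We have $d,\gamma,1/\gamma\le\Lambda$ and $e^{-\Lambda}\le\delta\le H$. The initial law satisfies $\nu\le e^{\Lambda}\bar\pi$.

This permits a cold start. In a convex body, a uniform position in the inscribed ball with a Gaussian velocity has density at most $(R_\Omega/r_\Omega)^de^{2\Lambda R_\Omega}$ with respect to $\bar\pi$.

### 3.2 Convergence of the numerical method

Let $P_{s,t}$ be the transition kernel of the scheme for a given schedule.

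**Proposition 3.** *Under Assumptions 1–3, there are absolute constants $C_1,C,c$ with the following property. If $H\le\Lambda^{-C}$ and $t-s\ge T_1:=\Lambda^{C_1}$, then*
$$
\|\nu P_{s,t}-\bar\pi P_{s,t}\|_{\rm TV}\le Ce^{-c\Lambda^2}.
$$

### 3.3 Error estimates

**Theorem 4.** *Suppose Assumptions 1–3 hold. There is an absolute constant $C$ such that, for every symmetric schedule and all $\Lambda^C\le t\le e^{\Lambda}$,*
$$
\mathcal W_1\big(\operatorname{Law}(X_t),\pi\big)\le\Lambda^CH^2. \tag{1}
$$
*If the blocks of the schedule are identically distributed, as in Algorithm 1, and $\theta$ is an independent uniform variable on $[0,H]$, then also*
$$
\big\|\operatorname{Law}(X_{t+\theta})-\pi\big\|_{\rm TV}\le\Lambda^CH^2. \tag{2}
$$

The assumptions remain true when $\Lambda$ is increased. Thus for a fixed problem and $\delta=H$, the bias after burn-in is at most $H^2$ times a power of $\log(t/H)$. Estimate (2) bounds the bias of time averages of all bounded measurable observables.

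**Corollary 5.** *Let $\Omega$ be a convex body and let $\Lambda$ be as in Proposition 2(i). Start Algorithm 1 from the cold start above, with $\gamma=1$ and $\delta=H$. For a suitable stepsize it reaches total variation error $\varepsilon\le1/2$ within $(\Lambda+\log(1/\varepsilon))^C\varepsilon^{-1/2}$ passes over the data.*

*Proof.* Apply Theorem 4 with a sufficiently large power $\Lambda'$ of $\Lambda+\log(1/\varepsilon)$. Take $t=\Lambda'^{\,C}$ and $H^2=\varepsilon\Lambda'^{-C}$. Each block uses two passes. ∎

**Remark 2.** We do not optimize the exponent $C$, and the proof gives a large value. In particular, we do not recover the $\sqrt d$ dependence or the $\mathcal W_2$ metric of the unconstrained result of Paulin et al. (2025). On the other hand, we need neither convex components nor a common minimizer. Metropolized samplers can have better dependence on $\varepsilon$. Our subject is the accuracy of the unadjusted scheme.

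## 4 Localized neural network posteriors

Paulin et al. (2025) add the term $|x-x^*|^2/(2\rho^2)$ to the potential and restrict the posterior to the hypercube $\{\|x-x^*\|_\infty<\rho_{\max}\}$ around trained weights $x^*$. We absorb the extra term in $f_0$ and call the resulting target $\pi^*$. On a hypercube, bounces can be implemented by taking the exact unconstrained U step and folding the result back coordinatewise. Each fold flips the corresponding velocity component.

**Corollary 6.** *Let $x_k$ be the iterates of SMS-UBU with the exact U step and folding. Suppose that Assumption 1 holds and that $d$, $N_m$, $\gamma^{\pm1}$, $\rho_{\max}^{\pm1}$, $\log(1/h)$ and the Poincaré constant of $\pi^*$ are at most $\Lambda$. Suppose the initial law is at most $e^\Lambda\,\pi^*\otimes\mathcal N(0,I_d)$. Then*
$$
\mathcal W_1(\operatorname{Law}(x_k),\pi^*)\le\Lambda^Ch^2\qquad\text{for }\Lambda^C\le kh\le e^\Lambda .
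$$

This confirms, up to logarithms, the order they anticipated. It applies to smooth networks whose loss is a sum over observations, with the initial position drawn from a small ball around $x^*$. Max pooling and normalization by minibatch statistics fall outside Assumption 1.

## 5 Conclusion

Elastic bounces do not lower the order of symmetric minibatch splitting, however irregular the boundary of the convex body is. The geometric reason is that the normal of a convex body is always Lipschitz on average. Three questions remain open: the optimal dimension dependence, the removal of the logarithms, and the extension to BAOAB and to non-symmetric sweeps. Our coupling uses second-order pathwise accuracy away from the boundary, so it does not apply to those schemes.

---

# Supplementary Materials

**Conventions.** We write $a\lesssim b$, or $a=O(b)$, for $|a|\le\Lambda^Cb$. A quantity is *negligible* if it is at most $Ce^{-c\Lambda^2}$. It stays negligible after multiplication by $e^{C\Lambda}$, and in particular by fixed powers of $1/H$ and $1/\delta$.

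We may assume that $H$ is smaller than any fixed power of $1/\Lambda$, since otherwise Theorem 4 is trivial. Merging $\lceil\Lambda^3\rceil$ consecutive blocks preserves Definition 1, so we may also assume $\delta\le H/\Lambda^3$. Put $\gamma'=(1-\eta)/\delta\in[\gamma/2,\gamma]$.

We condition on the schedule. Let $A_i$ be the primitive of $dt-\kappa_i(dt)$ that vanishes at block boundaries. Definition 1 gives
$$
|A_i|\le H,\qquad\int_{\rm block}A_i\,dt=0. \tag{3}
$$
Set $\mathcal A(t,x)=\sum_iA_i(t)\nabla f_i(x)$.

A *hybrid* follows the scheme up to some block boundary and the reference dynamics afterwards. The scheme and the reference dynamics both count as hybrids. Lemmas 7–9 and Proposition 12 concern a time interval $[0,T]$ with $T\le T_1+2$. Its initial point need not be a block boundary.

## A Work and time reversal

Let $V^*=\sup_t|V_t|$, and let $I$ be the sum of $|\Delta V|$ over all bounces. Let $V^{\rm th}_t$ be the sum of the velocity jumps caused by the thermostat. Then $M_t=V_t^{\rm th}+\gamma'\int_0^tV_s\,ds$ is a martingale.

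**Lemma 7.** *Consider a hybrid started from $\bar\pi$. Then $\mathbb E\exp(V^{*2}/K)\le2$ for some $K\lesssim1$. For $L\ge1$ and any predictable $\varphi$ with $|\varphi|\le1$, with probability at least $1-Ce^{-L}$,*
$$
\Big|\int_0^T\varphi\cdot dV^{\rm th}\Big|+I\lesssim L^2 .
$$

*Proof.* Let $N$ be the number of refreshments. Then $\delta N\lesssim L$ with probability at least $1-e^{-L}$.

Let $Q_t$ be the product of the reflections performed up to time $t$. The process $Q_t^\top V_t$ does not jump at bounces. Given the refreshment times, the rotated Gaussians $Q^\top\xi$ are still independent and standard. So $Q_t^\top V_t$ is the sum of the damped initial velocity, a force term of size $O(1)$, and an Ornstein–Uhlenbeck process started from $0$ and sampled at multiples of $\delta$. Given $N$, the supremum of the last term exceeds $a$ with probability at most $Cd(1+\gamma\delta N)e^{-ca^2/d}$. This proves the first claim.

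The integral equals $-(1-\eta)\sum\varphi\cdot V+\sigma\sum\varphi\cdot\xi$. The first term is at most $\gamma\delta NV^*$. Given the refreshment times, the second is sub-Gaussian with variance proxy $2\gamma\delta N$. This bounds the integral.

By Assumption 2(a), each bounce lowers $\chi(X)\cdot V$ by at least $|\Delta V|$. Summing the increments of $\chi(X_t)\cdot V_t$ gives
$$
I\lesssim1+V^{*2}+\Big|\int\chi(X)\cdot dV^{\rm th}\Big|. \qquad ∎
$$

For any path define
$$
Y_i(t)=\int_0^tb_i(Z_s)\,ds+\sum_{\text{bounces }s\le t}\nabla f_i(X_s)\cdot\Delta V_s,\qquad S=\sum_i\int_0^TA_i\,dY_i,
$$
where $b_i(x,v)=v\cdot\nabla^2f_i\,v-\nabla f_i\cdot\nabla f-\gamma'\nabla f_i\cdot v$. Then
$$
\int_0^T|dY_i|\lesssim\|f_i\|(1+V^{*2}+I),\qquad|S|\lesssim H(1+V^{*2}+I). \tag{4}
$$
For the scheme, define the *work*
$$
W=f(X_T)-f(X_0)+\sum_{\rm kicks}\tfrac12\Delta|V|^2 .
$$

**Lemma 8.** *For the scheme started from $\bar\pi$,*
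$$
W=\big[\mathcal A(t,X_t)\cdot V_t\big]_0^T-S-\int_0^T\mathcal A\cdot dM+O\big(H^2(1+V^*)\big). \tag{5}
$$
*Moreover, there is $\epsilon_0\lesssim H$ such that $\mathbb E[e^{4|W|};|W|>\epsilon_0]$ is negligible.*

*Proof.* Let a bar denote the average of the left and right limits. Since $\frac12\Delta|V|^2=\bar V\cdot\Delta V$, we have
$$
W=\sum_i\int\nabla f_i(X)\cdot\bar V\,dA_i .
$$
The kicks equal $-\nabla f\,dt+\sum_k\nabla f_k\,dA_k$. Hence
$$
d(\nabla f_i(X)\cdot V)=dY_i+\nabla f_i\cdot dM+\sum_k\nabla f_i\cdot\nabla f_k\,dA_k .
$$
Almost surely no bounce or refreshment occurs at a kick time. Integration by parts therefore gives (5) with remainder
$$
-\sum_{i,k}\int\nabla f_i\cdot\nabla f_k\,\bar A_i\,dA_k=-\frac12\sum_{i,k}\int\nabla f_i\cdot\nabla f_k\,d(A_iA_k).
$$
A second integration by parts bounds this by $O(H^2(1+V^*))$.

By (4), (5) and Lemma 7, $|W|\lesssim L^2H$ with probability at least $1-Ce^{-L}$. The first formula for $W$ also gives $|W|\lesssim V^*$, so $\mathbb Ee^{8|W|}\le e^{K'}$ with $K'\lesssim1$. Take $L=K'+\Lambda^2$ and apply the Cauchy–Schwarz inequality. ∎

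The next identity is the fluctuation relation of Crooks (1998), applied to the error of an integrator as in Sivak, Chodera and Crooks (2013). Let $\mathbb E^{\rm rev}$ refer to the scheme with the schedule reflected in time on $[0,T]$. The reflected schedule is again symmetric.

**Lemma 9.** *The density $r_T$ of $\bar\pi P_{0,T}$ with respect to $\bar\pi$ satisfies*
$$
r_T(x,-v)=\mathbb E^{\rm rev}\big[e^{-W}\mid Z_0=(x,v)\big]. \tag{6}
$$
*Consequently $|r_T-1|\le2\epsilon_0+\tilde r_T$, where $\tilde r_T\ge0$ has negligible $L^4(\bar\pi)$ norm.*

*Proof.* Condition on the refreshment times, whose law is invariant under time reflection. Billiard motion and refreshment are reversible, up to a velocity flip, with respect to $dx\otimes\mathcal N(0,I_d)$. A kick preserves Lebesgue measure, and conjugating it by the flip gives its inverse. So relative to $dx\otimes\mathcal N(0,I_d)$, each reversed kick contributes the factor $e^{-\Delta|V|^2/2}$. Passing to densities relative to $\bar\pi$ contributes $e^{-f(X_T)+f(X_0)}$. This proves (6). The bound follows from Lemma 8 and Jensen's inequality. ∎

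## B Convergence of the scheme

*Proof of Proposition 3.* We adapt the modified norm of Dolbeault, Mouhot and Schmeiser (2015). Total variation does not increase under a Markov kernel, so it suffices to treat $s=0$ and $t=T_1$. Write
$$
\bar\pi P_{0,t}=r_t\bar\pi,\qquad(\nu-\bar\pi)P_{0,t}=q_t\bar\pi,\qquad p_t=q_t/r_t .
$$
Then $|p_t|\le e^\Lambda$. Norms below are in $L^2(\bar\pi)$. Let $\Pi$ denote Gaussian averaging in $v$, and put $q^\perp=q-\Pi q$. By Lemma 9,
$$
\|q_t-p_t\|\le2\epsilon_0\|p_t\|+\text{negligible}. \tag{7}
$$

**Dissipation.** Let $E_t=\int p_t^2r_t\,d\bar\pi$. Billiard motion and kicks are invertible, so they leave $E_t$ unchanged. Let $\mathcal O$ be the refreshment kernel, which has spectral gap $1-\eta$. Then
$$
\frac{dE_t}{dt}=-\frac1\delta\iint\big(p_t(x,v')-p_t(x,v)\big)^2\,\mathcal O(v,dv')\,r_t\,d\bar\pi\le-\gamma'\|p_t^\perp\|^2+\text{negligible}, \tag{8}
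$$
where we used $r_t\ge\frac12-\tilde r_t$.

**Moment equations.** Put $m=\Pi q$, $J=\Pi(vq)$ and $\Sigma=\Pi((vv^\top-I_d)q)$. Then $\|J\|,\|\Sigma\|\le2\|q^\perp\|$. Let $\psi\in H^1$, and let $\Phi$ be an $H^1$ field with zero normal trace. Then
$$
d\langle m,\psi\rangle=\langle J,\nabla\psi\rangle\,dt,
$$
$$
d\langle J,\Phi\rangle=\big[\langle\Sigma,\nabla\Phi\rangle+\langle m,\operatorname{div}\Phi\rangle-\gamma'\langle J,\Phi\rangle\big]dt-\sum_i\langle m,\nabla f_i\cdot\Phi\rangle\,\kappa_i(dt).
$$
These are expectations of the chain rules for $\psi(X)$ and $V\cdot\Phi(X)$, neither of which jumps at a bounce. The chain rules extend from smooth functions to $H^1$ along almost every trajectory, because convergence in $H^1$ implies convergence of traces. The expectations exist because $q_t\in L^2$.

The corrected flux $\hat J=J-m\mathcal A$ has no jumps. Indeed, the two equations give
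$$
\frac d{dt}\langle\hat J,\Phi\rangle=\langle m,\operatorname{div}\Phi-\nabla f\cdot\Phi\rangle+\langle\Sigma,\nabla\Phi\rangle-\gamma'\langle J,\Phi\rangle-\langle J,\nabla(\mathcal A\cdot\Phi)\rangle .
$$

**Modified norm.** Let $\Gamma_t=\langle\hat J_t,\mathcal Rm_t\rangle$. Differentiating its second factor gives $\langle J,\nabla\mathcal R^*\hat J\rangle$. The product rule is justified by mollifying in time, since $\hat J$ is bounded in $L^2$ and Lipschitz into the dual of the tangent $H^1$ fields, while $\mathcal Rm$ is bounded in $H^1$ and Lipschitz into $L^2$. By Assumption 2(c) and Young's inequality,
$$
|\Gamma_t|\le K_0\|q\|^2,\qquad\frac{d\Gamma_t}{dt}\le-\tfrac12\|m\|^2+K_0\|q^\perp\|^2,
$$
where $K_0\ge1$ is a power of $\Lambda$ that does not depend on $T_1$.

Set $\vartheta=\min(1,\gamma')/(8K_0)$ and $F_t=E_t+\vartheta\Gamma_t$. For sufficiently small $H$, (7) and (8) give, up to negligible terms,
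$$
\tfrac12\|q_t\|^2\le F_t\le2\|q_t\|^2,\qquad\frac{dF_t}{dt}\le-\frac\vartheta4\|q_t\|^2 .
$$
Also $F_0\le2e^{2\Lambda}$. Choose $C_1$ so that $T_1\ge8\Lambda^2/\vartheta$, and then take $H$ small enough for this horizon. Grönwall's inequality shows that $\|q_{T_1}\|$ is negligible. ∎

## C Bias bounds

### C.1 Coalescence away from the boundary

**Lemma 10.** *There is $\tau_*\in[\Lambda^{-C},1]$ with the following property. Let $H\le\ell\le\tau_*$. Fix refreshment times such that each third of $(0,\ell)$ contains between $\ell/(6\delta)$ and $2\ell/(3\delta)$ of them. Run the reference dynamics in $\mathbb R^d$, without walls, from two states with*
$$
|x-x'|/\ell+|v-v'|\le D .
$$
*The Gaussians can be coupled so that, outside an event of probability $O(D\ell^{-1/2})$, the two paths stay within $O(D)$ of each other and agree at time $\ell$.*

*Proof.* Let $\zeta=(\zeta_1,\zeta_2)$ be the sums of the variables $\sigma\xi$ over the first and last thirds. They are independent isotropic Gaussians with variances comparable to $\gamma\ell$. Use the same values in both paths for all components of the noise orthogonal to $\zeta$, and condition on them. Put $\Theta(\zeta,z)=(X_\ell/\ell,V_\ell)$, where $z$ is the initial state.

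Without force and damping,
$$
\partial_\zeta\Theta=\begin{pmatrix}a_1&a_2\\1&1\end{pmatrix}\otimes I_d,\qquad a_1\in[\tfrac23,1],\quad a_2\in[0,\tfrac13].
$$
The inverse of this matrix has norm at most $6$. Force and damping change the derivative by $O(\ell)$, uniformly. For small $\tau_*$, the map $\Theta(\cdot,z)$ is therefore a diffeomorphism of $\mathbb R^{2d}$ with $12$-Lipschitz inverse.

By Assumption 1 and Grönwall's inequality, the path and $\partial_\zeta\Theta$ are $O(1)$-Lipschitz in $(\zeta,x/\ell,v)$. Define $\zeta'$ by $\Theta(\zeta',z')=\Theta(\zeta,z)$. Then
$$
|\zeta'-\zeta|\lesssim D,\qquad\|\partial_\zeta\zeta'-I\|\lesssim D .
$$
By the change of variables formula, the laws of $\zeta'$ and $\zeta$ differ by $O(D\ell^{-1/2})$ in total variation. A maximal coupling completes the proof. ∎

### C.2 Replacing one block

From now on $T$ is a block boundary. After $T$ we continue all processes by the reference dynamics and set $A_i=0$, that is, $\kappa_i=dt$. The functional $S$ is the same for all hybrids.

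**Lemma 11.** *Let $Z$ and $Z'$ start at time $0$ from the same point $(x,v)\sim\bar\pi$. Let $Z$ follow the scheme until the end of the current block and the reference dynamics afterwards. Let $Z'$ follow the reference dynamics throughout. If $0$ is a block boundary, there are a coupling and an event $\mathcal E$ such that*
$$
\mathbb P(\mathcal E^c)\lesssim H^2,\qquad\mathbb E[|S-S'|;\mathcal E]\lesssim H^3 .
$$
*If $0$ is not a block boundary, the same holds with $H$ and $H^2$ on the right. In both cases $|S-S'|\lesssim1$ on $\mathcal E$.*

*Proof.* **Step 1: tame paths.** Call a path on $[0,1]$ *tame* if:

- every interval of length $s\ge H/10$ contains between $s/(2\delta)$ and $2s/\delta$ refreshments;
- its speed is at most $K$;
- for $s\in[H,1]$, the change of velocity not caused by bounces is at most $K\sqrt s$ over every interval of length at most $s$.

We fix $K\lesssim1$ so that each of $Z,Z'$ is tame outside a negligible event. This is possible by Lemma 7, Poisson and Gaussian maximal inequalities, the bound $\delta\le H/\Lambda^3$, and a union bound over a grid of mesh $H/100$. Tameness is a property of each marginal, so this holds under any coupling.

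The paths share their refreshment times. They also share their Gaussians up to a time $s_0$. On $(s_0,\tau)$ we couple the Gaussians by Lemma 10 whenever its hypothesis on the refreshment times holds, and afterwards they are shared again. The times $s_0\ge H$ and $\tau\ge2s_0$ depend only on $(x,v)$. We choose them so that a tame path cannot bounce in $(s_0,\tau]$, and hence agrees there with the path without walls. The event $\mathcal E$ is that both paths are tame and the coupling succeeds.

**Step 2: the boundary near $x$.** Suppose $\varrho=\varrho(x)\le4KH$. Choose measurably a normal $e=e(x)$ at a boundary point in $B(x,5KH)$. For $\tau\ge10H$ put
$$
w=v\cdot e,\qquad\beta(\tau)=\beta_{10K\tau}(x),\qquad\lambda(\tau)=K\big(\sqrt\tau+2\beta(\tau)\big),\qquad\lambda_0=\lambda(10H).
$$
Given $x$, the variable $w$ is standard normal.

Suppose $\beta=\beta(\tau)\le1/10$. The distributional gradient of $\mathbf 1_\Omega$ is $-n$ times surface measure. Hence in $B(x,10K\tau)$ the function $\mathbf 1_\Omega$ is nonincreasing in every unit direction $e'$ with $e'\cdot e>\beta$. It follows that, in the concentric ball of a quarter of the radius, $\Omega$ is the region below a $2\beta$-Lipschitz graph over $e^\perp$.

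Let $u$ be the depth below this graph. Then $\varrho\le u(x)\le2\varrho$. A tame path stays in the smaller ball until time $\tau$. Up to that time,
$$
\Big|\frac{du(X_s)}{ds}+w\Big|\le\lambda(\tau)\ \text{ before the first bounce},\qquad\Big|\frac{du(X_s)}{ds}-w\Big|\le2\lambda(\tau)\ \text{ between the first and second}. \tag{9}
$$
The second bound uses that the reflections along $n$ and $e$ differ by at most $2\beta$ in operator norm.

**Step 3: four cases.**

*Case 1: $\varrho>4KH$.* Take $s_0=H$ and $\tau=\min(\tau_*,\varrho/(2K))$. There is no bounce up to time $\tau$.

*Case 2: $2H(|w|+\lambda_0)<\varrho\le4KH$ and $\beta(10H)\le1/10$.* Take $s_0=H$ and $\tau=2H$. By (9) at scale $10H$, there is no bounce up to time $\tau$.

*Case 3: $\varrho\le\min\{4KH,\,2H(|w|+\lambda_0)\}$ and $10\lambda_0\le|w|\le K$.* Take $s_0=5H$. Let $\tau$ be the largest number of the form $10H\cdot2^k\le\tau_*$ such that $10\lambda(\tau)\le|w|$. Then $\beta(\tau)\le1/20$ and $u(x)\le4.4H|w|$. By (9), if $w<0$ there is no bounce up to time $\tau$. If $w>0$ there is exactly one, and it occurs before $5H$.

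*Case 4: all other states.* We count these as failures. Apart from the negligible event $|w|>K$, they satisfy $\varrho\le4KH$ and one of the following:

- $\beta(10H)>1/10$;
- $|w|<10\lambda_0$ and $\varrho\le22H\lambda_0$.

By Assumption 2(b), the first possibility has probability $O(H^2)$. For the second, integrate over $w$ and split according to whether $\beta(10H)\le\sqrt H$. Its probability is
$$
\lesssim\sqrt H\,\pi\big(\varrho\le CKH^{3/2}\big)+\int_{\{\varrho\le4KH\}}\beta(10H)\,d\pi\lesssim H^2 .
$$

**Step 4: paths that do not bounce.** Before either path bounces, and up to time $s_0$, the noise cancels and the forces have total impulse $O(H)$. So
$$
|V-V'|\lesssim H,\qquad|X-X'|\lesssim H^2. \tag{10}
$$
Suppose the block is complete and contains no bounce. Along both paths $\nabla f_i=\nabla f_i(x)+O(H\|f_i\|)$, and damping changes $V-V'$ by $O(H^2)$. Thus
$$
V_s-V_s'=\mathcal A(s,x)+O(H^2)\qquad(0\le s\le H).
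$$
By (3), $|V_H-V_H'|\lesssim H^2$ and $|X_H-X_H'|\lesssim H^3$.

In Cases 1 and 2, Lemma 10 therefore applies with $D\lesssim H^2$. By Assumption 2(b), $\mathbb E[\tau^{-1/2};\text{Case 1}]\lesssim1$ and Case 2 has probability $O(H)$. The failure probability in these cases is $O(H^2)$. On success, the $b_i$ are $O(\|f_i\|)$-Lipschitz at the speeds involved, so $|S-S'|\lesssim HD\lesssim H^3$.

For an incomplete block, (10) gives $D\lesssim H$, and both bounds lose one factor of $H$. The remaining steps use only (10), so they apply to both kinds of block.

**Step 5: passing through one bounce.** Consider Case 3 with $w>0$. Let $t_1\le t_2$ be the bounce times of the two paths. At time $t_1$ the other path has depth $O(H^2)$, by (10). By (9),
$$
t_2-t_1\le\Lambda^CH^2/w\lesssim H^{3/2}. \tag{11}
$$
The two bounce points are thus within $O(H^2/w)$ of each other. In particular they are within a deterministic distance $\epsilon_1=\Lambda^CH^{3/2}$. Both paths have depth $O(H^2)$ throughout $[t_1,t_2]$.

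Let $\Delta n$ be the distance between the two normals. Let $\Xi$ be the largest norm of the accumulated noise $\sum\sigma\xi$ over the interval of length $\Lambda^CH^2/w$ following $t_1$. Since $t_1$ is a stopping time, Doob's inequality gives
$$
\mathbb E[\Xi\mid x,v]\lesssim Hw^{-1/2}. \tag{12}
$$

The incoming velocities differ by $O(H+\Xi)$. The two wall impulses therefore differ by $O(D)$, where
$$
D:=H+\Xi+\Delta n .
$$
Hence $|V-V'|\lesssim D$ on $(t_2,5H]$. On $[t_1,t_2]$ we have $|V-V'|\lesssim w$, which by (11) contributes $O(H^2)$ to the difference of positions. So $|X-X'|\lesssim HD$ up to time $5H$, and Lemma 10 fails with conditional probability $O(D\tau^{-1/2})$.

On success we compare the two bounce terms and the two time integrals in $S$. Since $|A_i(t_2)-A_i(t_1)|\le t_2-t_1+\kappa_i([t_1,t_2])$ and each impulse is $O(w)$, we get
$$
|S-S'|\lesssim HD+\sum_i\|f_i\|\,\kappa_i([t_1,t_2]). \tag{13}
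$$
If $w<0$, the same conclusions hold with $D=H$ and without the last term.

**Step 6: averaging in Case 3.** All expectations in this step are restricted to Case 3 and to tame paths. We claim that
$$
\mathbb E[D\tau^{-1/2}]\lesssim H^2. \tag{14}
$$

By the maximality of $\tau$, either $2\tau>\tau_*$, or $\sqrt\tau\gtrsim|w|$, or $\beta(2\tau)\gtrsim|w|$. Summing over the possible values $\tau'$ of $\tau$ gives
$$
\tau^{-1/2}\lesssim1+\frac1{|w|}+\sum_{\tau'}\frac{\beta(2\tau')}{|w|\sqrt{\tau'}} .
$$
In Case 3 we have $\varrho\le3H|w|$. Integrate first over $x$, using Assumption 2(b), and then over $w$. With (12) this yields
$$
\mathbb E[(H+\Xi)\tau^{-1/2}]\lesssim H^2\int|w|^{-1/2}\Big(|w|+1+\sum_{\tau'}\sqrt{\tau'}\Big)e^{-w^2/2}\,dw\lesssim H^2 .
$$

For $\Delta n$ we use that $X_s'\sim\pi$ at every time. During the time $\epsilon_1/K\le H$ after its bounce, the path $X'$ stays within $\epsilon_1$ of its bounce point. Therefore
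$$
\Delta n\le\frac K{\epsilon_1}\int_0^{6H}\beta_{3\epsilon_1}(X_s')\,\mathbf 1\{\varrho(X_s')\le\epsilon_1\}\,ds .
$$
Assumption 2(b) gives $\mathbb E\Delta n\lesssim H\epsilon_1\lesssim H^{5/2}$. Since $\tau\ge H$, this proves (14).

In the same way,
$$
\mathbb E\,\kappa_i([t_1,t_2])\le\int_0^{5H}\mathbb P\big(\varrho(X_s')\le\Lambda^CH^2\big)\,\kappa_i(ds)\lesssim H^3 .
$$
By (13), (14) and $\tau\le1$, Case 3 contributes $O(H^2)$ to $\mathbb P(\mathcal E^c)$ and $O(H^3)$ to $\mathbb E[|S-S'|;\mathcal E]$. ∎

**Proposition 12.** *For measurable $g$ with $|g|\le1$, and processes started from $\bar\pi$,*
$$
\big|\mathbb E^{\rm scheme}[g(X_0)S]-\mathbb E^{\rm ref}[g(X_0)S]\big|\lesssim H^2 .
$$

*Proof.* Pass from the reference dynamics to the scheme through the hybrids, one block at a time. Two consecutive hybrids can be taken equal until the start of the block in which they differ. By Lemma 9, their common law at that time is at most $2\bar\pi$ plus a measure of negligible mass. So the bounds of Lemma 11 apply from that time.

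By (4) and Lemma 7, each hybrid has $|S|\lesssim H$ outside an event whose contribution to $\mathbb E|S|$ is negligible. A complete block therefore changes the expectation by $O(H\cdot H^2+H^3)$. There are at most $T/H$ complete blocks. The possible incomplete first block contributes $O(H^2)$. ∎

### C.3 Proof of Theorem 4

**Reduction to a finite horizon.** Let $s_*$ be the last block boundary with $s_*\le t-T_1$, and put $T=t-s_*$. By Lemma 9, $\bar\pi P_{kH,(k+1)H}$ is within negligible total variation of a probability measure bounded by $3\bar\pi$.

Apply Proposition 3 to $\nu$ and to each of these measures with $(k+1)H\le s_*$. There are at most $e^{2\Lambda}$ of them. So $\nu P_{0,t}$ and $\bar\pi P_{s_*,t}$ differ negligibly, and the same is true at later times. We may therefore start from $\bar\pi$ at time $s_*$.

**A formula for the bias.** Let $|g|\le1$. By (6) and Lemma 8,
$$
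\mathbb Eg(X_t)-\pi(g)=\mathbb E^{\rm rev}[g(X_0)(e^{-W}-1)]=-\mathbb E^{\rm rev}[g(X_0)W]+O(H^2).
$$
The reflected schedule has primitives $s\mapsto-A_i(t-s)$, which vanish at $s=T$. So the boundary term at $T$ in (5) is zero. The boundary term at $0$ and the martingale term have mean zero given $X_0$. Proposition 12 now gives
$$
\mathbb Eg(X_t)-\pi(g)=-\sum_i\int_0^TA_i(t-s)\,c_i'(s)\,ds+O(H^2),\qquad c_i(s)=\mathbb E^{\rm ref}[g(X_0)Y_i(s)]. \tag{15}
$$
Under the reference dynamics, $Y_i$ has stationary increments. Its expected variation over an interval is thus proportional to the length of the interval. By (4), $c_i$ is Lipschitz with $|c_i'|\lesssim\|f_i\|$. The functions $c_i$ do not depend on the schedule.

**Total variation.** Apply (15) with $t+\theta$ and $T+\theta$ in place of $t$ and $T$. The part of the integral over $[T,T+\theta]$ is $O(H^2)$. The mean of $A_i$ over the schedule is periodic, with the original block length as period, and has zero integral over a period. Hence $\mathbb EA_i(t+\theta-s)=0$ for every $s\le T$. The rest of the integral therefore has mean zero, which proves (2).

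**Wasserstein distance.** By Kantorovich duality, mollification and $\operatorname{diam}\Omega\le\Lambda$, it suffices to treat $g\in C^1$ with $|g|,|\nabla g|\le1$.

Put $p_i(x,v)=v\cdot\nabla f_i(x)$. Under the reference dynamics, $p_i(Z_s)-p_i(Z_0)-Y_i(s)$ is a martingale. Extend the stationary process to negative times. Then
$$
c_i(s)=\mathbb E[g(X_0)p_i(Z_s)]=\mathbb E[g(X_{-s})p_i(Z_0)].
$$
Differentiate the last expression and shift time back:
$$
c_i'(s)=-\mathbb E[V_0\cdot\nabla g(X_0)\,p_i(Z_s)]=c_i'(0)-\mathbb E[V_0\cdot\nabla g(X_0)\,Y_i(s)].
$$
By (4), Lemma 7 and the Cauchy–Schwarz inequality, $c_i'$ has total variation $O(\|f_i\|)$ on $[0,T]$. By (3), $A_i$ has a primitive bounded by $H^2$. Integrating by parts in (15) gives $O(H^2)$, which proves (1). ∎

## D Verification of the assumptions

*Proof of Proposition 2(i).* Take $x_0=0$. Condition (a) holds with $\chi(x)=x/r_\Omega$.

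**Condition (b).** Let $\psi$ be the gauge function of $\Omega$. It is convex, positively homogeneous and $1/r_\Omega$-Lipschitz. Let $o_R(x)$ be the diameter of the set of its subgradients on $B(x,R)$. On the boundary, $n=\nabla\psi/|\nabla\psi|$ and $|\nabla\psi|\ge1/R_\Omega$. Hence $\beta_R\le2R_\Omega\,o_R$.

Write $x=sy$ with $y\in\partial\Omega$. Given $y$, the density of $s$ under $\pi$ is proportional to $s^{d-1}e^{-f(sy)}$. It varies by at most an absolute factor on $[1-a,1]$, where $a=(2d+\Lambda R_\Omega)^{-1}$. Moreover, $\varrho(x)\le\epsilon$ implies $s\ge1-\epsilon/r_\Omega$. By homogeneity, $o_R(sy)\le o_{2R}(s'y)$ for $s,s'\in[\frac12,1]$. Comparing the two radial intervals gives
$$
\pi(\varrho\le\epsilon)\lesssim\epsilon,\qquad\int_{\{\varrho\le\epsilon\}}o_R\,d\pi\lesssim\epsilon\int o_{2R}\,d\pi . \tag{16}
$$
Both bounds are trivial when $\epsilon/r_\Omega>a$.

It remains to show that $\int o_R\,d\pi\lesssim R$. Let $\psi$ be differentiable at $x$, and let $\tilde\psi\ge0$ be $\psi$ minus its tangent plane at $x$. Every subgradient of $\tilde\psi$ on $B(x,R)$ has norm at most $R^{-1}\sup_{B(x,2R)}\tilde\psi$. The ball $B(x,2R)$ lies in the convex hull of the points $x\pm\ell e_k$, where $\ell=2R\sqrt d$ and the $e_k$ are the coordinate vectors. Therefore
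$$
o_R(x)\le\frac2R\sum_{k=1}^d\big[\psi(x+\ell e_k)+\psi(x-\ell e_k)-2\psi(x)\big].
$$
Integrate against $\pi$ and move one difference onto its density. The $k$-th bracket contributes at most $(\ell/r_\Omega)\|\pi(\cdot+\ell e_k)-\pi\|_{L^1}$. This $L^1$ norm is $O(\ell)$, by the first bound in (16) and the Lipschitz continuity of $f$. Thus $\int o_R\,d\pi\lesssim\ell^2/R\lesssim R$.

**Condition (c).** Let $\mathcal Rm=\nabla\phi$, where $-\Delta\phi+\nabla f\cdot\nabla\phi=m$ with Neumann boundary conditions. On a convex domain $\phi\in H^2$ (Grisvard, 1985, Theorem 3.2.1.3), and
$$
\|\nabla\phi\|^2\le C_P\|m\|^2,\qquad\|\nabla^2\phi\|^2\le\|m\|^2+\Lambda\|\nabla\phi\|^2 .
$$
For smooth convex domains the second bound is the integrated Bochner identity, whose boundary term has a favourable sign. It passes to all convex domains by approximation and weak lower semicontinuity. Finally, $\nabla\mathcal R^*$ is the orthogonal projection onto gradient fields, so its norm is at most one. ∎

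*Proof of Proposition 2(ii).* Constants in this proof may depend on $\Omega$ and $f$. Every bounded Lipschitz domain has a smooth field as in (a) (Grisvard, 1985, Lemma 1.5.1.9), and satisfies the first bound in (b).

For the second bound we may assume $\epsilon\le R\le1$, because $\beta_R\le2$ and $\beta_R$ vanishes where $\varrho\ge R$. Points far from the edge set contribute a constant times $\epsilon R$. The remaining points are covered by a constant times $R^{2-d}$ balls of radius comparable to $R$. Each ball meets $\{\varrho\le\epsilon\}$ in volume at most a constant times $\epsilon R^{d-1}$.

For (c), use the Bogovskii right inverse $\mathfrak B$ of the divergence. On mean-zero data it is bounded from $L^2$ to $H_0^1$ and from $(H^1)^*$ to $L^2$ (Geißert, Heck and Hieber, 2006). Take $\mathcal Rm=-e^f\mathfrak B(e^{-f}m)$. ∎

*Proof of Corollary 6.* We may assume $h\le\Lambda^{-C}$. Compare the scheme with Algorithm 1 for $\delta=e^{-20\Lambda}$. By symmetry of the Gaussian noise, the free flow on a hypercube has the law of the folded unconstrained flow. So it suffices to compare unconstrained half-steps from a common state.

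Given the refreshment times, the half-step of Algorithm 1 is Gaussian. Outside a negligible event, the counting process satisfies $|\delta N_s-s|\lesssim\sqrt\delta$ for all $s\le h/2$. The mean and covariance then differ from those of the exact U step by $O(\sqrt\delta(1+|v|))$. The exact covariance has smallest eigenvalue $\gtrsim h^3$. Hence the two half-steps differ by $O(\sqrt\delta\,h^{-3}(1+|v|))$ in total variation.

By the argument of Lemma 7, $|v|\lesssim e^{2\Lambda}$ throughout the run, outside a negligible event. There are at most $2e^{2\Lambda}$ half-steps. The two laws of $x_k$ therefore differ by $O(\sqrt\delta\,e^{7\Lambda})=O(e^{-3\Lambda})\lesssim h^2$ in total variation, and hence in $\mathcal W_1$.

Now apply Proposition 2(i) and Theorem 4 to Algorithm 1, with a power of $\Lambda$ in place of $\Lambda$ and with $H=2N_mh$. ∎
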